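# Optimal Prefix Coding of Multi-Field Entries in Fixed-Width Memories: Near-Linear Time for Two Fields and ETH-Tight Bounds for More

Claude

*Autonomous unpublished manuscript*

**Abstract.** An entry with $d$ independent fields is stored in an $L$-bit memory word by concatenating one codeword per field, with prefix codes in the first $d-1$ fields. The codes should maximize the probability that the entry fits. For two fields with at most $n$ elements each, Rottenstreich and Cassuto found optimal codes in $O(n^4L)$ operations, and left $d>2$ as their central open problem. We first solve the two-field problem in $O(n\log^3 n)$ operations. For every fixed $d\ge3$, we find optimal codes in time $n^{O(\log n)}$, and codes within a factor $1-\varepsilon$ of optimal in time $n^{O(\log(1/\varepsilon))}$. Under the Exponential Time Hypothesis (ETH), we prove that both exponents are optimal up to constant factors for deterministic algorithms, already for three fields. For the second exponent this is shown when $\varepsilon=2^{-\beta\log^\alpha n}$, for any $\beta>0$ and any rational $\alpha\in(0,1]$.

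**Index Terms:** Data compression, fixed-width memories, prefix codes, dynamic programming, Exponential Time Hypothesis.

## I. Introduction

When a table is kept in a memory of fixed width, a compressed entry is useful only if it fits in one word. Entries that do not fit must go to a slower memory. The quantity to optimize is therefore not the average length, but the probability $P_{success}$ that the codewords of the fields together take at most $L$ bits.

Rottenstreich and Cassuto [1] maximized $P_{success}$ for two independent fields, the first of which uses a prefix code. They showed that one code for the last field is best whatever precedes it, so that only one code remains to be designed. With three fields two codes remain, and they interact.

For example, take $L=2$ and the distributions $(0.6,0.4)$, $(0.9,0.1)$ and $(0.5,0.5)$. The last field uses the empty word and the word 1. Each of the other fields either spends one bit, or spends none and represents only its first element. The four success probabilities are as follows.

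| | Field 2: no bit | Field 2: one bit |
|---|---|---|
| **Field 1: no bit** | 0.54 | 0.6 |
| **Field 1: one bit** | 0.9 | 0.5 |

The scheme with value 0.6 is far from optimal, yet no change to a single code improves it.

We prove three results on concatenated codes whose first $d-1$ codes are prefix codes. Here $n$ is the largest number of elements in a field.

1. For $d=2$, an optimal scheme can be found in $O(n\log^3n)$ operations (Theorem 3). The algorithm of [1] fills a table with up to order $n^3$ cells, and its stated bound is $O(n^4L)$.
2. For fixed $d\ge3$, an optimal scheme can be found in time $n^{O(\log n)}$, and a $(1-\varepsilon)$-optimal scheme in time $n^{O(\log(1/\varepsilon))}$ (Theorem 4).
3. Under ETH, for fixed $d\ge3$, no deterministic algorithm finds an optimal scheme in time $n^{o(\log n)}$. None achieves additive error $\varepsilon=2^{-\beta\log^\alpha n}$ in time $n^{o(\log(1/\varepsilon))}$, for any $\beta>0$ and rational $\alpha\in(0,1]$ (Theorem 8).

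Under ETH, these results determine the complexity of the $d$-field problem left open in [1]. In particular, it has no polynomial-time algorithm and no fully polynomial approximation scheme.

*Paper organization.* Section II defines the model. Section III treats two fields, Section IV gives the algorithms for more fields, and Section V proves the matching lower bounds. Section VI answers a further question of [1], on whether the prefix restriction loses anything. Section VII concludes.

*Relevant prior work.* The problem originates in [2], and the closest work is [1], from which we take the model and Lemma 1. General top-down dynamic programming for prefix codes uses $O(n^2)$ operations per tree level [3]. The blocks of Section III follow the coin-collector view of Larmore and Hirschberg [4]. Baer [5] extended their algorithm to penalties that are convex in the codeword length, which ours need not be. Searching only near a relaxed solution is a familiar idea in integer programming [6].

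Our lower bound starts by grouping the vertices of a bounded-degree graph, as in [7]. It also uses three classical tools: rearrangeable networks [8], Bluestein's form of the Fourier transform [9], and Kronecker substitution. Lower bounds under ETH were recently proved for related nonconvex problems on zonotopes of low dimension [10], [11]. In our problem the dimension is only $O(\log n)$, and two codewords interact only through the sum of their lengths. The reduction has to work within both restrictions.

## II. Model and Problem Formulation

Logarithms are binary.

**Definition 1 (Entry Distribution).** An entry has $d$ independent fields. Field $t$ takes the values $1,\dots,n_t$ with probabilities $p_{t,1}\ge\dots\ge p_{t,n_t}>0$. We write $F_t(k)=\sum_{i\le\min(k,n_t)}p_{t,i}$, and assume $n=\max_tn_t\ge2$.

**Definition 2 (Entry Coding Scheme).** A scheme consists of binary prefix codes $\sigma_1,\dots,\sigma_{d-1}$ and a *padding-invariant* code $\sigma_d$, meaning one whose codewords stay distinct when their trailing zeros are deleted. A code may omit elements, which then have length $\infty$. An entry is stored by concatenating its codewords and padding with zeros to $L$ bits.

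We allow the empty codeword. In a prefix code it must be the only codeword.

**Definition 3 (Success Probability).** Let $\ell_t$ be the random codeword length in field $t$. Then $P_{success}=\Pr(\ell_1+\dots+\ell_d\le L)$. Its maximum over all schemes is denoted $P^*$.

If $L\ge d\lceil\log n\rceil$, fixed-length codes always succeed. Our algorithms therefore assume $L<d\lceil\log n\rceil$.

The *profile* of a code is $(k_0,\dots,k_L)$, where $k_a$ counts the codewords of length at most $a$. A code is *monotone* if the length is nondecreasing in the index of the element. Let $\hat\sigma$ map element $i$ to the binary expansion of $i-1$, least significant bit first and without trailing zeros. This code is padding invariant, and gives element $i$ length $\lceil\log i\rceil$.

**Lemma 1** (shown in [1] for $d=2$). *Some optimal scheme has monotone codes and $\sigma_d=\hat\sigma$.*

*Proof.* For every field $t$, independence gives
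$$P_{success}=\sum_{a=0}^L\Pr(\ell_t\le a)\,\Pr\Big(\sum_{t'\ne t}\ell_{t'}=L-a\Big).\tag{1}$$
Here $\Pr(\ell_t\le a)\le F_t(k_a)$, with equality for a monotone code. A padding-invariant code has $k_a\le\min(2^a,n_d)$, because its codewords of length at most $a$ stay distinct when padded to $a$ bits. The code $\hat\sigma$ attains all these bounds. ∎

Upper bounds count arithmetic operations and comparisons. The lower bound concerns ordinary running time, on instances whose probabilities are rationals of $O(\log n)$ bits. On such instances every operation of our algorithms takes polynomial time, so the bounds of Sections IV and V are directly comparable.

## III. Optimal Two-Field Coding in Near-Linear Time

### A. Rows and blocks

Fix $\sigma_2=\hat\sigma$. Regard element $i$ of the first field as a *row* of size $s_i=2^{L-\ell}$, where $\ell$ is its codeword length. An omitted element has size 0. By Kraft's inequality, we must maximize $\sum_ip_{1,i}F_2(s_i)$ subject to $\sum_is_i\le2^L$. With $J=\min(L,\lceil\log n_2\rceil)$, it suffices to take $s_i\in\{0,1,2,4,\dots,2^J\}$. We call a feasible choice of sizes an *allocation*.

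Put $G_j=F_2(2^j)$ and $G_{-1}=0$, and let $r_j=G_j-G_{j-1}$, which is positive for $0\le j\le J$. A row of size $2^j$ consists of the *blocks* $(i,0),\dots,(i,j)$. Block $(i,j)$ has *level* $j$, value $p_{1,i}r_j$, and width $w_j$, where $w_0=1$ and $w_j=2^{j-1}$ for $j\ge1$. We write $w(\cdot)$ for the total width of a set of blocks.

The *density* of a block is its value divided by its width. It is nonincreasing in $i$ and in $j$, since both distributions are sorted. Order the blocks by decreasing density, breaking ties by smaller $j$ and then by smaller $i$.

**Definition 4 (Greedy Count).** For $0\le j\le J$ and $0\le T\le n_1$, list the blocks of level at most $j$ in this order. Let $Y_j(T)$ be the longest initial segment of width at most $T2^j$. Let $g_j(T)$ be its number of blocks of level $j$.

All the listed blocks together have width $n_12^j$, and each has width at most $w_j$. Hence
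$$w(Y_j(T))>T2^j-w_j.\tag{2}$$

For an allocation, let $m_j$ be the number of rows of size at least $2^j$, and define the integer
$$T_j=\min\Big(n_1,\ 2^{-j}\Big(2^L-\sum_{h>j}m_hw_h\Big)\Big).\tag{3}$$
The blocks of level at most $j$ in the allocation have total width at most $T_j2^j$. Any change to these blocks that respects this bound preserves Kraft's inequality.

### B. Optimal counts are close to greedy counts

**Lemma 2.** *There is an optimal allocation with $s_1\ge s_2\ge\cdots$ such that $|m_j-g_j(T_j)|\le j+2$ whenever some row has size exactly $2^j$.*

*Proof.* Multiply $p_{1,i}$ by $(1-\eta)^i$ and $r_j$ by $(1-\eta)^{n_1j}$. For small $\eta>0$, the densities become strictly decreasing along our order, and every allocation that is optimal for the new values is optimal for the old ones. Take such an allocation. Its sizes are nonincreasing, since otherwise exchanging two rows would improve it.

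Fix $j$ such that some row has size $2^j$. Let $X$ be the set of allocated blocks of level at most $j$, and put $Y=Y_j(T_j)$ and $g=g_j(T_j)$. The set $Y$ consists of rows of sizes $t_1\ge t_2\ge\cdots$, with $t_i=2^j$ exactly for $i\le g$. Every block of $Y\setminus X$ is strictly denser than every block of $X\setminus Y$.

Row $i$ is *deficient* if $s_i<t_i$, and its deficiency is then $t_i-s_i$. A *bundle* is one of two operations:

- Raise a deficient row with $s_i=0$ to size $t_i$.
- Take two deficient rows with $s_i=s_{i'}>0$ and $t_i\ge t_{i'}$. Raise row $i$ to size $t_i$ and double row $i'$.

A bundle adds only blocks of $Y\setminus X$. Its width is exactly $t_i$, which is a power of two and is at least half the total deficiency of its rows.

We also use the following fact. Let $W$ be a power of two, and consider a nonincreasing list of powers of two, each at most $W$, whose sum is at least $W$. Then some initial part of the list sums to exactly $W$. Indeed, each term divides both $W$ and the sum of the preceding terms.

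*Suppose $g\ge m_j+j+1$.* The rows $m_j+1,\dots,g$ have $t_i=2^j>s_i$, and there are only $j$ positive sizes below $2^j$. So one of these rows is empty, or two of them have equal positive sizes. Either way there is a bundle of width $2^j$, which we apply.

Now delete blocks of $X\setminus Y$ in order of decreasing level, until width exactly $2^j$ has been deleted or none remain. These blocks lie in rows $i>g>m_j$, which are not deficient and contain no block above level $j$. Thus every row keeps a legal size. The new set of blocks of level at most $j$ either has width $w(X)$ or is contained in $Y$, so it is feasible. Its value is strictly larger, a contradiction.

*Suppose $m_j\ge g+j+3$.* Then $w(X\setminus Y)\ge(j+3)w_j$, and (2) gives $w(Y\setminus X)>(j+2)w_j$. The set $Y\setminus X$ has no block of level $j$. Hence $j\ge1$, and every deficient row has $t_i\le w_j$.

Group the deficient rows into disjoint bundles, leaving over at most one row of each positive size. The leftover rows have total deficiency at most $jw_j$, so the bundles have total width more than $w_j$. By the fact above, some of the bundles have total width exactly $w_j$. Apply them, and delete the block $(m_j,j)\in X\setminus Y$. This is the last block of its row, because size $2^j$ occurs. The width is unchanged and the value increases, again a contradiction. ∎

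### C. The algorithm

Call $(j,T,k)$ a *state* if $0\le j\le J$, $1\le k\le T\le n_1$, and $|k-g_j(T)|\le j+2$. In order of increasing $j$, compute for every state
$$V(j,T,k)=\max\Big(F_1(k)G_j,\ \max_{j'<j,\ k'>k}\big[F_1(k)(G_j-G_{j'})+V(j',T',k')\big]\Big),\tag{4}$$
where $T'=\min(n_1,\,k+(T-k)2^{j-j'})$. We set $V=-\infty$ on triples that are not states.

**Theorem 3.** *For $d=2$,*
$$P^*=\max_{j,k}V\big(j,\min(n_1,2^{L-j}),k\big).$$
*An optimal scheme can be found in $O(n_2+n_1(J+1)^3)=O(n\log^3n)$ operations.*

*Proof.* Unfolding (4) from one of the stated starting points gives a chain of states, with levels $j_1>j_2>\cdots$ and counts $k_1<k_2<\cdots$. Give size $2^{j_1}$ to the first $k_1$ rows, size $2^{j_2}$ to the next $k_2-k_1$ rows, and so on. The terms collected in (4) sum to the value of these rows.

Between consecutive levels $j>j'$ of the chain, the blocks of levels $j'+1,\dots,j$ have width $k(2^j-2^{j'})$. So the formula for $T'$ turns $T_j$ of (3) into $T_{j'}$. This also holds when $T_j=n_1$, since then $T'$ and $T_{j'}$ both equal $n_1$. At the last state, $k\le T$ implies Kraft's inequality. Thus every chain describes an allocation. By Lemma 2, some chain describes an optimal one. Tracing back the maxima gives its codeword lengths, and the usual canonical assignment gives the codewords.

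*Time complexity.* The partial sums take $O(n_1+n_2)$ operations. The block order is a merge of $J+1$ sorted lists, and one scan per level gives all $g_j(T)$. This takes $O(n_1(J+1)^2)$ operations. There are at most $n_1(J+1)(2J+5)$ states. If we store the suffix maxima of each list $V(j',T',\cdot)$, each state costs $O(J+1)$ operations. ∎

**Example 1.** The running example of [1] has $L=4$ and distributions $(0.4,0.3,0.16,0.08,0.06)$ and $(0.5,0.3,0.2)$. Here $g_2(4)=3$ and $g_1(5)=5$. The chain $(2,4,3),(1,5,5)$ gives the lengths $(2,2,2,3,3)$ and the optimal value $0.86\cdot0.2+0.8=0.972$.

## IV. Entry Coding with More Than Two Fields

Only $O(\log n)$ codeword lengths matter, so we can search over rounded profiles.

**Theorem 4.** *Fix $d\ge3$. For $0<\varepsilon\le1/2$, a scheme with $P_{success}\ge(1-\varepsilon)P^*$ can be found in $n^{O(\log(1/\varepsilon))}$ operations. An optimal scheme can be found in $n^{O(\log n)}$ operations.*

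*Proof.* Put $\Lambda=d\lceil\log n\rceil\ge L+1$ and $b=\lceil\log(d/\varepsilon)\rceil+1$. Let $\mathcal N$ be the set of integers in $[0,n]$ of the form $i2^j$, with integers $0\le i<2^b$ and $j\ge0$. Then $|\mathcal N|\le2^b(\log n+1)\le8\Lambda/\varepsilon$.

The algorithm uses $\hat\sigma$ in the last field. In the other fields it tries all combinations of profiles of monotone prefix codes with entries in $\mathcal N$. The number of such profiles for one field is at most
$$\binom{|\mathcal N|+\Lambda}{\Lambda}\le(25/\varepsilon)^\Lambda.$$
Each combination is checked and evaluated in $O(dL^2)$ operations. The total is $n^{O(d^2\log(1/\varepsilon))}$.

Take an optimal scheme as in Lemma 1. Round every entry $k$ of its first $d-1$ profiles down to the nearest $k'\in\mathcal N$. Profiles stay nondecreasing and no length decreases, so Kraft's inequality still holds. Moreover $k'\ge(1-2^{1-b})k\ge(1-\varepsilon/d)k$. Since the probabilities are sorted, $F_t(k')\ge(1-\varepsilon/d)F_t(k)$. Applying (1) to one field at a time shows that the rounded scheme has value at least $(1-\varepsilon)P^*$.

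For $\varepsilon=1/n$ we have $\mathcal N=\{0,\dots,n\}$, and the search is exact. ∎

## V. A Matching Lower Bound

### A. Observations on the problem

ETH states that for some $s>0$, 3-SAT on $N$ variables cannot be decided in time $2^{sN}$ times a polynomial. We use two published results.

- Under ETH, 3-colorability of $N$-vertex graphs of maximum degree four cannot be decided in time $2^{o(N)}$ [7, Lemma 1].
- The least prime congruent to 1 modulo $k\ge2$ is at most $k^{O(1)}$ (Linnik's theorem [12]).

**The main idea.** With three fields, $P_{success}$ is a bilinear form in the length distributions of the first two. Its coefficients depend only on the sum of the two lengths, so it can express a convolution of $O(\log n)$ numbers with $O(\log n)$ bits each. We first show that one such convolution can verify a coloring of a graph with order $\log^2n$ vertices. We then turn the verification into a bilinear maximization, and finally realize that maximization by three distributions.

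### B. From coloring to one convolution

**Definition 5 (Convolution Instance).** An instance with parameters $(m,M)$ consists of an $m\times m$ circulant matrix $H$ with entries in $\{0,\dots,M-1\}$, and nonempty lists $U_a,V_a\subseteq\{0,\dots,M-1\}$ for $a\in\mathbb Z_m$. It is *solvable* if some vector $u$ satisfies $u_a\in U_a$ and $(Hu)_a\in V_a$ for all $a$. The product $Hu$ is taken over the integers.

**Lemma 5.** *Fix a rational $\alpha\in(0,1]$. An $N$-vertex graph of maximum degree four can be transformed into a convolution instance that is solvable if and only if the graph is 3-colorable. With $w=m^\alpha$, the parameters satisfy $mw=\Theta(N)$ and $M=2^{O(w)}$, and the transformation takes time $2^{O(w)}$.*

*Proof.* Write $\alpha=f/e$ with integers $e\ge f\ge2$. Let $q\ge3$ be the least odd integer such that $m=q^e$ and $w=q^f$ satisfy $m\lfloor w/4\rfloor\ge N$.

We use $m$ *nodes* with $w$ *slots* each. The address of a slot has $e$ node digits and $f$ local digits in base $q$. Give each vertex four slots in a single node, and attach each of its edges to a different one of them. Let $\pi$ be the permutation that exchanges the two slots of every edge and fixes all other slots.

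*Step 1: factoring $\pi$.* A permutation of a product set $A\times B$ factors into three permutations. The outer two change only the $A$-coordinate, and the middle one changes only the $B$-coordinate. To see this, join the source and target $B$-coordinates of each element by an edge. The resulting bipartite multigraph is $|A|$-regular, so it has a proper edge coloring with color set $A$, computable in polynomial time. Route each element through the $A$-coordinate given by its color.

Iterating this, as in [8], writes $\pi$ as a product of $2(e+f)-1$ permutations, each changing one digit. Call a permutation *local* if it keeps every slot in its node. Let the *swap* $\tau_t$ exchange the node digit of weight $q^t$ with the first local digit. If $\varphi$ changes only that node digit, then $\tau_t\varphi\tau_t$ is local. So $\pi$ is a product of $k=O(1)$ factors, each of which is local or a swap.

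The graph is therefore 3-colorable if and only if there are arrays $X^0,\dots,X^k$, each assigning one of three colors to every slot, such that:

1. $X^0$ is constant on the slots of each vertex;
2. each array arises from the previous one by moving its contents according to the corresponding factor;
3. $X^k$ and $X^0$ differ at every slot attached to an edge.

Apart from the swap steps, these conditions can be checked separately in each node. Call the contents of a node in all $k+1$ arrays *admissible* if they pass these checks.

*Step 2: swaps as cyclic shifts.* For each occurrence of a swap $\tau_t$, and each integer $i$ with $|i|<q$, create a *channel* with shift $iq^t$. Let $a_t$ be the digit of weight $q^t$ in node $a$. On this channel:

- node $a$ *sends* the contents, before the swap, of its slots with first local digit $a_t+i$;
- node $a$ *expects* the contents, after the swap, of its slots with first local digit $a_t-i$.

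Each message lists $w/q$ colors in the order of the remaining digits, and is read as an integer below $3^{w/q}$. A message is 0 if the specified digit is outside $\{0,\dots,q-1\}$.

Let $a'=a+iq^t \bmod m$. Then $a_t+i$ is in range exactly when $a'_t-i$ is, and in that case the swap moves the slots sent by $a$ to the slots expected by $a'$.

There are $\chi=O(q)$ channels. Let channel $\nu$ have shift $s_\nu$, sent values $y_\nu(a)$ and expected values $y_{\chi+\nu}(a)$. All swap conditions together are equivalent to
$$y_{\chi+\nu}(a+s_\nu)=y_\nu(a)\qquad(1\le\nu\le\chi,\ a\in\mathbb Z_m).\tag{5}$$

*Step 3: checking all shifts at once.* Let $p$ be the least prime congruent to 1 modulo $m3^{w/q}$. Since $w/q\ge q$, Linnik's theorem gives $p=2^{O(w/q)}$. Let $\omega$ have order $m$ modulo $p$, and write $[\cdot]$ for the residue in $\{0,\dots,p-1\}$. Put $Z=mp^2$ and $M=Z^{2\chi}=2^{O(w)}$.

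Set $H_{b,a}=[\omega^{(b-a)^2}]$, which defines a circulant matrix. Let $U_a$ consist of the numbers
$$u_a=\sum_{\nu=1}^{2\chi}\big[\omega^{-a^2}y_\nu(a)\big]Z^{\nu-1}$$
over all admissible contents of node $a$. Since $m(p-1)^2<Z$, no carries occur in base $Z$ when $(Hu)_b$ is formed. Its $\nu$th digit $D_\nu$ therefore satisfies
$$D_\nu\equiv\omega^{b^2}\sum_a\omega^{-2ab}y_\nu(a)\pmod p.$$
As $m$ is odd, $\omega^{-2}$ has order $m$, so this Fourier transform is invertible modulo $p$. All messages are smaller than $p$. Hence (5) holds if and only if, for every $b$,
$$D_{\chi+\nu}\equiv\omega^{-2s_\nu b}D_\nu\pmod p\qquad(1\le\nu\le\chi).$$
Let $V_b$ be the set of integers in $[0,M)$ whose digits satisfy these congruences. It contains 0. If some $U_a$ is empty, the graph is not 3-colorable, and we instead take all $U_a=\{0\}$ and all $V_b=\{1\}$.

Exhaustive search finds $p$, $\omega$ and all the lists in time $2^{O(w)}$. ∎

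### C. From a convolution to a bilinear objective

For a convolution instance, put
$$R=41m,\qquad\kappa=2m^2M^2,\qquad\Gamma=\frac1{4\kappa M^2}.$$

**Lemma 6.** *In time polynomial in $m$ and $M$, one can compute numbers $h_2,\dots,h_{2R}\in[-1,1]$ and convex piecewise-linear functions $\phi_{1,i},\phi_{2,i}$ on $[0,1]$, with slopes in $[-R,R]$, such that*
$$\Phi(\xi,\eta)=\sum_{i,i'=1}^Rh_{i+i'}\xi_i\eta_{i'}-\sum_{i=1}^R\phi_{1,i}(\xi_i)-\sum_{i=1}^R\phi_{2,i}(\eta_i)$$
*has the following properties on $[0,1]^R\times[0,1]^R$.*

*(i) If the instance is not solvable, then $\Phi\le-\Gamma$ everywhere.*

*(ii) If it is solvable, there are $\xi$ and $\eta$, each with at most $2m$ nonzero coordinates and with $3m$ other coordinates designated free, such that $\Phi=0$ however the free coordinates are changed.*

*The numbers $h_\nu$, and all slopes, breakpoints and values at 0 of the functions, are multiples of $1/\kappa$.*

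*Proof.* Let $A=[\,H\ \ {-I}\,]$. Then $\|A\|_2^2\le m^2M^2+m\le\kappa$. So $B=I-A^{\mathsf T}A/\kappa$ has eigenvalues in $[0,1]$ and entries in $[-1,1]$. It consists of four circulant $m\times m$ blocks.

Let $E_1,\dots,E_{2m}\subset[0,1]$ be the lists $U_a$, followed by the lists $V_a$, divided by $M$. The instance is solvable exactly when $Az=0$ for some $z\in\prod_kE_k$.

Let $\varphi_k$ be the piecewise-linear interpolant of $x^2/2$ at the points of $E_k\cup\{-1,2\}$. Its slopes lie in $[-1,2]$. For $x\in[0,1]$ between consecutive interpolation points $\zeta<\zeta'$,
$$\varphi_k(x)-\frac{x^2}2=\frac{(x-\zeta)(\zeta'-x)}2\ge\frac{\operatorname{dist}(x,E_k)}{4M}.\tag{6}$$
Indeed, the larger of the two factors is at least $1/(2M)$, and the smaller equals $\operatorname{dist}(x,E_k)$.

For $z,z'\in[0,1]^{2m}$ define
$$\Phi_0(z,z')=z^{\mathsf T}Bz'-\sum_k\varphi_k(z_k)-\sum_k\varphi_k(z'_k).$$
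A solution $z$ gives $\Phi_0(z,z)=0$. In general, let $\bar z$ be a coordinatewise nearest point to $z$ in $\prod_kE_k$. Since $2z^{\mathsf T}Bz'\le z^{\mathsf T}Bz+z'^{\mathsf T}Bz'$, (6) yields
$$\Phi_0(z,z')\le-\Psi(z)-\Psi(z'),\qquad\Psi(z)=\frac{\|Az\|_2^2}{2\kappa}+\frac{\|z-\bar z\|_1}{4M}.$$

Suppose the instance is not solvable. Then $\|A\bar z\|_2\ge1/M$. If $\|z-\bar z\|_1\le1/(2M\sqrt\kappa)$, then $\|Az\|_2\ge1/(2M)$, and the first term of $\Psi(z)$ is at least $\Gamma/2$. Otherwise the second term is at least $\Gamma/2$. So $\Phi_0\le-\Gamma$.

It remains to make the coefficients depend only on the sum of the indices. Extend $B$ by zeros to a $5\times5$ array of circulant blocks. For $s,s'\in\{0,\dots,4\}$ and $a,b\in\{0,\dots,m-1\}$, place row $(s,a)$ at position $i=2ms+a+1$ of $\xi$. Place column $(s',b)$ at position $i'=10ms'+m-b$ of $\eta$. Then
$$i+i'=2m(s+5s')+(m+1+a-b),$$
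and the last term lies in $[2,2m]$. So $i+i'$ determines $s$, $s'$ and $a-b$, and hence the matrix entry. Let $h_{i+i'}$ be that entry, and let all other $h_\nu$ be zero.

The positions of blocks 0 and 1 receive the functions $\varphi_k$. The positions of blocks 2, 3 and 4 are the free ones, and receive the zero function. All remaining positions receive $x\mapsto Rx$. The partial derivatives of the bilinear term are at most $R$, so setting these remaining coordinates to zero cannot decrease $\Phi$. When they are zero, $\Phi=\Phi_0$ regardless of the free coordinates. This proves (i) and (ii). The claim about denominators follows from the definitions of $B$ and $\varphi_k$. ∎

### D. Realizing the objective with three fields

For a positive integer $a_0$, put
$$L=4(a_0+R),\qquad\gamma=\frac1{40R},\qquad\delta=\frac1{100R},\qquad\mu=L2^{-a_0}.$$
We require $a_0$ to satisfy
$$6L\mu\le\delta\gamma\Gamma.\tag{7}$$
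In particular, $\mu\le1$ and $\log M\le L$.

**Lemma 7.** *Given a convolution instance and $a_0$ satisfying (7), one can compute in time $2^{O(L)}$ a rational $\tau$ and a three-field instance of width $L$, with $n=2^{L-2}$ and probabilities of $O(L)$ bits, such that:*

- *if the convolution instance is not solvable, then $P^*\le\tau$;*
- *if it is solvable, then $P^*\ge\tau+\delta^2\gamma\Gamma/(4L)$.*

*Proof.* We specify unnormalized weights. The *value* of a scheme is the total weight of the entries that fit. By Lemma 1, we consider monotone schemes with $\sigma_3=\hat\sigma$.

*Step 1: the third field.* Let $c_0=1$ and $c_{L-2a_0-\nu}=\gamma h_\nu$ for $2\le\nu\le2R$. Let $c_j=0$ for all other integers $j$. Put $r_j=c_0+\dots+c_j$ for $0\le j\le L-2$. Then
$$\sum_j|c_j|\le1.05,\qquad0.95\le r_j\le1.05,\qquad r_1=r_0.$$
Element 1 has weight $r_0$. For $1\le j\le L-2$, each element in $(2^{j-1},2^j]$ has weight $r_j/2^{j-1}$. These weights are nonincreasing, and $\hat\sigma$ gives length $j$ to total weight $r_j$. Let $G=\sum_jr_j$.

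*Step 2: the first two fields.* From now on, $a$ and $b$ range over $1,\dots,L-1$. Put $\theta_a=2^{-a-1}$ for $a\le L-2$, and $\theta_{L-1}=2^{-(L-1)}$. If a set of codewords has lengths in this range, and $k_a$ of them have length at most $a$, then its Kraft sum is $\sum_a\theta_ak_a$.

Assign to each length $a$ a *window*
$$I_a=\begin{cases}\{0\},&a\le a_0,\\ [\,i-1,i\,],&a=a_0+i,\ 1\le i\le R,\\ \{R\},&a>a_0+R.\end{cases}$$
Let $\bar x_a$ be the left endpoint of $I_a$, and put
$$\rho_a=r_{L-1-a}+\delta\sum_bc_{L-a-b}\bar x_b\in[0.93,1.07].$$
For $t=1,2$, define $K_t$ on $[0,R]$ by $K_t(0)=0$ and, for $a=a_0+i$ and $0\le\xi\le1$,
$$\theta_a\big(K_t(i-1+\xi)-K_t(i-1)\big)=\rho_a\xi+\delta\gamma\big(\phi_{t,i}(\xi)-\phi_{t,i}(0)\big).\tag{8}$$
On this window, the slopes of $\theta_aK_t$ lie in $[0.9,1.1]$. Since $\theta_a$ halves from each window to the next, $K_t$ is increasing and convex. Put
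$$W_t(x)=\sum_a\theta_aK_t(x_a),\qquad\lambda_t=2W_t(\bar x)+5m.$$

Field $t$ has one *heavy* element of weight 1, and $\lfloor K_t(R)/\lambda_t\rfloor$ *light* elements. The first $k$ light elements have total weight $\delta K_t^{-1}(k\lambda_t)$. By convexity the light weights are nonincreasing. Their sum is at most $\delta R=0.01$. We call the numbers $K_t^{-1}(k\lambda_t)$, including 0, the *grid points* of field $t$.

Summing a geometric series gives $\theta_aK_t(\bar x_a)\le1.1$ for all $a$, so $5\le\lambda_t\le3L$. All slopes of $K_t$ are at least $3\cdot2^{a_0}$. Hence rounding a number in $[0,R]$ down to a grid point changes it by at most $\mu$.

Also $K_t(R)\le1.1\cdot2^{a_0+R+2}$, so the third field is the largest and $n=2^{L-2}$. The data defining $K_t$ and $\lambda_t$ have magnitude $2^{O(L)}$ and a common denominator of size $2^{O(L)}$. Each grid point solves one linear equation in these data. This gives the claimed bit lengths and construction time.

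*Step 3: the value of a scheme.* Suppose both heavy elements have length 1. Light codewords of length $L$ or more are then useless, and we discard them. Let $\delta x_a$ and $\delta y_a$ be the total light weight of length at most $a$ in fields 1 and 2, respectively. The possible $x$ and $y$ are exactly the nondecreasing vectors of grid points with
$$W_1(x)\le\lambda_1/2,\qquad W_2(y)\le\lambda_2/2.\tag{9}$$
The value of the scheme is
$$Q(x,y)=G+\delta\sum_ar_{L-1-a}(x_a+y_a)+\delta^2\sum_{a,b}c_{L-a-b}x_ay_b.\tag{10}$$
The three terms count the entries with zero, one and two light elements. For the last term, note that a light pair of lengths $a',b'$ receives the coefficient $\sum_{a\ge a',\,b\ge b'}c_{L-a-b}=\sum_{0\le j\le L-a'-b'}r_j$, as it should.

*Step 4: in an optimal scheme both heavy elements have length 1.* If either prefix code uses the empty word, the value is at most $1.01G\le G+0.0105L$. For comparison, round $\bar x$ down to the grid in both fields. This satisfies (9). In each field, light weight at least $\delta(R-1)$ then has length at most $L/4+1$. Since $R\ge41$ and $L\ge164$, the value is at least
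$$G+2\delta(R-1)\cdot0.95\,(3L/4-1)>G+0.013L.$$
So an optimal scheme has no empty word in its prefix codes.

Suppose next that some heavy element has length more than 1. In both fields, give the heavy element the word 0, and prepend a 1 to every light codeword. The heavy pair gains at least $r_{L-2}\ge0.95$. The other pairs have total weight at most $1.01^2-1$, and each becomes at most two bits longer. They lose at most $2\cdot1.05\,(1.01^2-1)<0.05$ in total. So the scheme was not optimal.

*Step 5: the Lagrangian.* For arbitrary $x,y\in[0,R]^{L-1}$, define
$$\mathcal L(x,y)=Q(x,y)+\delta\big(\lambda_1/2-W_1(x)\big)+\delta\big(\lambda_2/2-W_2(y)\big).$$
Put $\psi_{t,a}(z)=\rho_az-\theta_aK_t(z)$. Expanding (10) around $(\bar x,\bar x)$ gives
$$\mathcal L=\text{const}+\delta\sum_a\big(\psi_{1,a}(x_a)+\psi_{2,a}(y_a)\big)+\delta^2\sum_{a,b}c_{L-a-b}(x_a-\bar x_a)(y_b-\bar x_b).$$
To the left of $I_a$, the slopes of $\psi_{t,a}$ are at least $0.93-0.55$. To the right of $I_a$, they are at most $1.07-1.8$. The partial derivatives of the bilinear term have absolute value at most $1.05R\delta^2<0.011\delta$. So moving any coordinate to the nearest point of its window does not decrease $\mathcal L$.

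When all coordinates lie in their windows, write $x_{a_0+i}=i-1+\xi_i$ and $y_{a_0+i}=i-1+\eta_i$. By (8) and the choice of $c_j$,
$$\mathcal L(x,y)=Q_0+\delta^2\gamma\,\Phi(\xi,\eta),\qquad Q_0=\mathcal L(\bar x,\bar x)-\delta^2\gamma\,\Phi(0,0).\tag{11}$$

*Step 6: the gap.* Suppose the convolution instance is not solvable. By Step 4 and (9), an optimal scheme has $Q\le\mathcal L$. By Step 5 and Lemma 6(i), its value is at most $Q_0-\delta^2\gamma\Gamma$.

Suppose it is solvable. Take $\xi,\eta$ from Lemma 6(ii), and the corresponding vectors $x,y$ in the windows. With all free coordinates equal to 0, we have $W_1(x)-W_1(\bar x)\le1.1\cdot2m$. With all of them equal to 1, this difference is at least $0.9\cdot3m$. By continuity, some setting makes it $2.5m$, which means $W_1(x)=\lambda_1/2$. Do the same for $y$. Then $Q(x,y)=\mathcal L(x,y)=Q_0$ by (11).

The vectors $x$ and $y$ are nondecreasing, because the windows are ordered. Rounding them down to the grids preserves this and (9), and so gives a scheme. The partial derivatives of $Q$ have absolute value at most $1.07\delta$. By (7), the rounding loses at most $3L\delta\mu\le\delta^2\gamma\Gamma/2$.

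The total weight $\Omega$ of all entries is at most $1.01^2\cdot1.05L\le2L$. The lemma follows with $\tau=(Q_0-\delta^2\gamma\Gamma)/\Omega$. ∎

### E. The lower bound

**Theorem 8.** *Assume ETH. Fix $d\ge3$, $\beta>0$ and a rational $\alpha\in(0,1]$, and let $\varepsilon=2^{-\beta\log^\alpha n}$. No deterministic algorithm running in time $n^{o(\log(1/\varepsilon))}$ always finds a scheme with $P_{success}\ge P^*-\varepsilon$. This holds even when the probabilities are rationals of $O(\log n)$ bits. In particular, no deterministic algorithm finds an optimal scheme in time $n^{o(\log n)}$.*

*Proof.* Prepending $d-3$ fields with one element each does not change $P^*$, so it suffices to treat $d=3$.

Apply Lemma 5 to an $N$-vertex graph of maximum degree four. Then $1/(\delta^2\gamma\Gamma)\le2^{C_0w}$, where $C_0$ depends only on $\alpha$. Choose an integer constant $C>C_0$ with $\beta C^\alpha>C_0$, and put $a_0=Cm$. Since $w\le m$ and $L=\Theta(m)$, condition (7) holds for large $N$, and Lemma 7 applies. We have $\log n\ge Cm$ and $\log L=o(w)$. So for large $N$,
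$$\varepsilon\le2^{-\beta C^\alpha w}<\frac{2^{-C_0w}}{4L}\le\frac{\delta^2\gamma\Gamma}{4L}.$$

Consequently, a scheme within $\varepsilon$ of optimal has $P_{success}>\tau$ if and only if the graph is 3-colorable. Building the instance and evaluating the scheme exactly take time $2^{O(m)}=2^{o(N)}$. The supposed algorithm takes time
$$n^{o(\log^\alpha n)}=2^{o(m^{1+\alpha})}=2^{o(N)},$$
which contradicts ETH. The last statement follows from the case $\alpha=\beta=1$. ∎

## VI. The Role of the Prefix Restriction

Like the main theorem of [1], our theorems concern schemes that use prefix codes before the last field. It was left undecided in [1] whether this restriction can lose anything. The next example shows that it can.

**Example 2.** Take uniform distributions on 3 and 5 elements, and $L=4$. With a prefix code in the first field, the best row sizes are $(8,4,4)$, and 13 of the 15 entries fit. Now use the empty word, 0 and 1 in the first field, and the words 001, 011, 101, 111, 100 in the second. The stored words are:

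| First codeword | Stored words |
|---|---|
| empty | 0010, 0110, 1010, 1110, 1000 |
| 0 | 0001, 0011, 0101, 0111, 0100 |
| 1 | 1001, 1011, 1101, 1111, 1100 |

All 15 words are distinct, so every entry fits and can be decoded.

If concatenation is abandoned as well, enumerative coding [13] reaches the unrestricted two-field optimum with a dictionary of linear size. Select the $\min(2^L,n_1n_2)$ most probable pairs, breaking ties by smaller second index. Those with first index $i$ are $(i,1),\dots,(i,s_i)$ for some $s_i\ge0$. Store $(i,j)$ as the number $s_1+\dots+s_{i-1}+j-1$. The decoder keeps the $n_1$ partial sums, and needs one search and one subtraction.

## VII. Conclusion

For concatenated codes with prefix codes before the last field, two fields can be optimized in near-linear time. For every fixed larger number of fields, the optimum can be found in time $n^{O(\log n)}$, and under ETH this exponent has the right order. The same holds for the approximation exponent $\log(1/\varepsilon)$ at the accuracies covered by Theorem 8.

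We have not determined the best running time for larger errors, such as inverse powers of $\log n$. Also open are the design of a single code shared by three or more fields, and optimization over all uniquely decodable concatenations.

## References

[1] O. Rottenstreich and Y. Cassuto, "Optimal compression for two-field entries in fixed-width memories," arXiv:1701.02900, 2017.

[2] O. Rottenstreich, A. Berman, Y. Cassuto and I. Keslassy, "Compression for fixed-width memories," *Proc. IEEE ISIT*, 2013.

[3] M. Golin, X. Xu and J. Yu, "A generic top-down dynamic-programming approach to prefix-free coding," arXiv:0809.4577, 2008.

[4] L. L. Larmore and D. S. Hirschberg, "A fast algorithm for optimal length-limited Huffman codes," *J. ACM*, vol. 37, 1990.

[5] M. B. Baer, "Source coding for quasiarithmetic penalties," arXiv:cs/0508084, 2005.

[6] F. Eisenbrand and R. Weismantel, "Proximity results and faster algorithms for integer programming using the Steinitz lemma," *Proc. SODA*, 2018.

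[7] M. Cygan, F. V. Fomin, A. Golovnev, A. S. Kulikov, I. Mihajlin, J. Pachocki and A. Socała, "Tight lower bounds on graph embedding problems," *J. ACM*, vol. 64, 2017. Numbering follows arXiv:1602.05016.

[8] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[9] L. Bluestein, "A linear filtering approach to the computation of discrete Fourier transform," *IEEE Trans. Audio Electroacoust.*, vol. 18, 1970.

[10] V. Froese, M. Grillo, C. Hertrich and M. Stargalla, "Parameterized hardness of zonotope containment and neural network verification," arXiv:2509.22849, 2025.

[11] A. Das et al., "Parameterized complexity of $L_p$-Lipschitz constants for input convex neural networks and $L_p$-norm maximization over zonotopes," arXiv:2608.24865, 2026.

[12] Yu. V. Linnik, "On the least prime in an arithmetic progression, I and II," *Mat. Sbornik*, vol. 15(57), 1944.

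[13] T. M. Cover, "Enumerative source encoding," *IEEE Trans. Inf. Theory*, vol. 19, 1973.
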